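\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
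\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}

\title{\textbf{Universal Approximation with a Single Scalar Gate: \\ A Classification of Gated Analytic Neural DDEs \\ of Arbitrary Depth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuehn and Kuntz showed that the expressivity of a neural delay differential equation (neural DDE) depends on its memory capacity $K\tau$, the product of the Lipschitz constant and the delay. Their positive results need a freely chosen vector field, or a parameterization that approximates such fields uniformly. We determine how far this hypothesis can be weakened for gated neural DDEs of arbitrary depth. In these networks the vector field is a bounded scalar gate times a member of a fixed family of real analytic Lipschitz maps, evaluated at the delayed state. With affine input and output layers, and equal input, state and output dimensions, such a family is universal for some memory capacity if and only if it avoids four obstructions: being affine, being triangular, having a proper invariant affine subspace through every point, and having a continuous affine symmetry. A family that avoids them approximates every neural ODE of the same width as soon as $K\tau>0$. If moreover the points outside all proper invariant affine subspaces form a connected set, it is universal exactly at those memory capacities at which some time-$T$ map reverses orientation somewhere. We prove an analogous classification without affine layers. In particular, one frozen vector field with one trainable scalar gate can suffice. For an explicit ring of $m$ softplus neurons, the time-$T$ maps form a one-parameter group if $\tau=0$, have the same closure as all neural ODE flows on $\R^m$ if $0<K\tau\leq 1/e$, and are dense in the continuous maps of $\R^m$ if $K\tau>1/e$.
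\end{abstract}

\tableofcontents

\section{Introduction}

A universal approximation theorem says that a family of neural networks is dense in a space of target functions. For deep networks of fixed width, two questions arise. The first is whether the architecture permits universality when its layers are arbitrary maps. The second is how simple the layers may be before universality is lost. This work concerns the second question for networks with memory.

Residual networks lead in the limit of infinite depth to neural ordinary differential equations (neural ODEs) \cite{Chen2018}. Their flows are invertible, so they are not universal unless the state space is augmented \cite{Dupont2019}. Related constraints hold for narrow residual networks \cite{KuehnKuntzWoehrer}. If a layer may also read earlier layers, the limit is a neural delay differential equation (neural DDE) \cite{KuehnKuntz,Zhu2021}
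\begin{equation}\label{eq:general}
\frac{\dd y}{\dd t}=F(t,y_t)\quad\text{for }t\in[0,T],\qquad y(t)=x\in\R^m\quad\text{for }t\in[-\tau,0],
\end{equation}
where $y_t(s)=y(t+s)$ for $s\in[-\tau,0]$. The network is the map $x\mapsto y(T)$, composed with affine layers $\lambda:\R^n\to\R^m$ and $\tilde\lambda:\R^m\to\R^q$.

Kuehn and Kuntz \cite{KuehnKuntz} studied the first question in terms of the memory capacity $K\tau$, where $K$ is the Lipschitz constant of $F$ in its second variable. For $m\leq n$, bounded parameters and $\tau<\tau_0(K)$, where $K\tau_0(K)<1/e$, they proved that non-degenerate local extrema cannot be approximated. For $m\geq\max\{n,q\}$, they represented every $K_\Psi$-Lipschitz map exactly on bounded sets when $K\tau\geq 2(1+K_\Psi/(w\tilde w))$. Here $w$ and $\tilde w$ are the norms of the two weight matrices. They concluded that a positive delay does not by itself produce a jump to universality.

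In their construction, the target map is written into $F$. The result passes to a parameterized vector field under the hypothesis that the parameterization approximates all these fields $F$ uniformly \cite[Section 3.1]{KuehnKuntz}. A single layer is thus already required to be a universal approximator. At the opposite extreme lies the equation
\begin{equation}\label{eq:single}
\frac{\dd y}{\dd t}=a(t)\,f(y(t-\tau)),\qquad \abs{a(t)}\leq K,
\end{equation}
in which the $1$-Lipschitz map $f$ is frozen and only the scalar gate $a$ is trained. For $\tau=0$, the gate merely changes the speed along the orbits of $f$. We show that for $\tau>0$ and unbounded depth, \eqref{eq:single} can be as expressive as the whole class \eqref{eq:general} at the same memory capacity. We also classify the real analytic maps $f$, and more generally the families of such maps, that give universal approximation.

Without delay, questions of this kind belong to geometric control theory. Cuchiero, Larsson and Teichmann \cite{Cuchiero2020} found five vector fields that interpolate all finite data sets. Agrachev and Sarychev \cite{Agrachev2022} gave $2m$ vector fields on $\R^m$ whose flows approximate diffeomorphisms uniformly, and Duan and Cai \cite{Duan2023} obtained this with the affine fields and one ReLU field. Necessary and sufficient conditions are known under additional structure. Cheng, Li, Lin and Shen \cite{Cheng2023} characterize universal interpolation for affine invariant families, and the recent preprint \cite{Separation2026} characterizes the single fields that become universal together with all affine fields. We assume no invariance and no affine controls. For delay systems, Califano, Li and Moog \cite{Califano2013} characterized the accessibility of driftless single-input systems, and the observation that a delay lets one input move a point in several directions goes back at least to their work. It concerns one trajectory, whereas approximation requires all points of a compact set to be steered by the same gate. We know of no earlier classification of universal parameterizations of neural DDEs.

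In Section \ref{sec:modeling}, we define gated neural DDEs and four types of degenerate families. Section~\ref{sec:results} states the results. Theorem \ref{th:classification} shows that these four types are the only obstructions to universal approximation. Theorem \ref{th:threshold} identifies the critical memory capacity under a connectedness assumption. Theorem \ref{th:basic} gives the classification and the critical memory capacity for networks without affine layers. Theorems \ref{th:ring} and \ref{th:generic} treat explicit and generic frozen vector fields. All these results concern approximation with unbounded $KT$. Unlike the embedding theorems of \cite{KuehnKuntz}, they give neither exact representations nor bounds on the depth.

The proofs have an algebraic and a dynamical part. In Section \ref{sec:algebra}, we study the elementary differentials of the family, which are known from Butcher's theory of Runge--Kutta methods \cite{Butcher1972} and span a pre-Lie algebra \cite{Chapoton2001}. This algebra takes over the role that the Lie algebra has for neural ODEs. Its orbits lie in invariant affine subspaces of the same dimension, which makes a short classification possible. In Section \ref{sec:memory}, we show that an arbitrarily small amount of spare memory can run Runge--Kutta computations alongside a given network without disturbing it. Section \ref{sec:proofs} combines the two parts.

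The main conclusion is that a parameterized neural DDE can undergo two transitions. At $K\tau=0$, the restrictions caused by a small non-degenerate parameterization disappear in a jump. At a positive critical memory capacity, the topological restriction found in \cite{KuehnKuntz} disappears as well.

\section{Modeling of Gated Neural DDEs}\label{sec:modeling}

This section introduces the architectures and the structures that obstruct their universality. Lipschitz constants refer to the max-norm, and $\norm{\psi}_{\infty,\cK}=\sup_{x\in\cK}\norm{\psi(x)}_\infty$. Unless stated otherwise, limits and closures of maps refer to uniform convergence on compact sets. This topology is metrizable, and composition is continuous in it. A family of maps has the \emph{universal approximation property} if it is dense in $C^0(\R^n,\R^q)$.

\subsection{Gated Neural DDE Architectures}

We call a non-empty family $\cF=\{f_\omega\}_{\omega\in\Lambda}$ of maps $\R^m\to\R^m$ \emph{admissible} if every member is real analytic and $1$-Lipschitz. Up to a constant factor, this covers networks with $\tanh$, sigmoid or softplus activations and any bounded set of weights. The family may consist of a single map.

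\begin{definition}[Gated Neural DDE]\label{def:gated}
Let $\cF$ be admissible, $K>0$ and $\tau\geq0$. A parameter function is a piecewise constant map $\theta=(a,\omega):[0,T]\to[-K,K]\times\Lambda$ with finitely many pieces. It defines the time-$T$ map $H:x\mapsto y(T)$ of
\begin{equation}\label{eq:gated}
\frac{\dd y}{\dd t}=a(t)\,f_{\omega(t)}(y(t-\tau))\quad\text{for }t\in[0,T],\qquad y(t)=x\quad\text{for }t\in[-\tau,0].
\end{equation}
The set of these maps, for all $T\geq0$ and all $\theta$, is denoted by $\cH_\kappa$, where $\kappa=K\tau$. We further set
\[
\cN_\kappa(n,q)\coloneqq\big\{\tilde\lambda\circ H\circ\lambda:\ H\in\cH_\kappa,\ \lambda:\R^n\to\R^m\text{ and }\tilde\lambda:\R^m\to\R^q\text{ affine}\big\}.
\]
\end{definition}

Rescaling time shows that $\cH_\kappa$ depends on $K$ and $\tau$ only through $\kappa$. Equivalently, one may fix $T$ and let $K$ vary with $K\tau$ fixed. In the terminology of \cite{KuehnKuntz}, the elements of $\cH_\kappa$ are basic neural DDEs. They are $e^{KT}$-Lipschitz by Gr\"onwall's inequality, so they can only be universal if $KT$ is unbounded.

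\begin{lemma}[Elementary Properties]\label{lem:elementary}
Let $\kappa>0$.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item The set $\cH_\kappa$ consists of smooth maps, contains $\id$, is closed under composition, and increases with $\kappa$.
\item For $H\in\cH_\kappa$ and $s\in[0,1]$, let $H^{[s]}$ be obtained by multiplying the gate by $s$. Then $H^{[0]}=\id$, $H^{[s]}\in\cH_{s\kappa}$ for $s>0$, and $H^{[s]}(x)$ and $DH^{[s]}(x)$ are continuous in $(s,x)$.
\item It holds $DH(x)=Y(T)$, where $Y=\Id$ on $[-\tau,0]$ and
\begin{equation}\label{eq:variational}
\frac{\dd Y}{\dd t}=a(t)\,Df_{\omega(t)}(y(t-\tau))\,Y(t-\tau).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
On each \emph{window} $[(k-1)\tau,k\tau]$, the solution is obtained from its values on the previous window by one integration. Induction over the windows (the method of steps) gives smoothness, (b) and (c). To compose two maps, set $a=0$ for a time $\tau$ between the two parameter functions, which makes the history constant again. Monotonicity in $\kappa$ follows by increasing $K$.
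\end{proof}

We compare $\cH_\kappa$ with the set $\cD$ of time-$T$ maps of general neural ODEs $\frac{\dd y}{\dd t}=v(t,y)$ on $\R^m$. Here $T$ is arbitrary, and $v$ is globally Lipschitz in $y$, uniformly in $t$, and continuous apart from finitely many jumps in $t$. The set $\cD$ contains all translations and all dilations with positive factor. The next lemma is a version of the classical small delay estimate of Ryabov and Driver, cf.\ \cite{Driver1968}.

\begin{lemma}[Small Memory Capacity]\label{lem:small}
Let $F$ in \eqref{eq:general} be continuous apart from finitely many jumps in $t$, and globally $K$-Lipschitz in its second variable with respect to the sup-norm. If $K\tau<1/e$, its time-$T$ map is bi-Lipschitz and lies in $\cD$. If $K\tau=1/e$, it lies in $\overline{\cD}$.
\end{lemma}

\begin{proof}
Let $K\tau<1/e$, and let $\Delta$ be the difference of two solutions with distinct constant initial data. We claim that $\norm{\Delta_t}_\infty<e\norm{\Delta(t)}_\infty$ on $[0,T]$. This is true for $t=0$. If it first fails at $t_1$, then $\norm{\Delta'}_\infty\leq eK\norm{\Delta}_\infty$ almost everywhere on $[-\tau,t_1]$. Gr\"onwall's inequality, applied backward in time, gives $\Delta(t_1)\neq0$ and
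$\norm{\Delta_{t_1}}_\infty\leq e^{eK\tau}\norm{\Delta(t_1)}_\infty<e\norm{\Delta(t_1)}_\infty$, a contradiction.

Hence $\norm{\Delta'}_\infty\leq eK\norm{\Delta}_\infty$ throughout. Every time-$t$ map $H_t$ is therefore bi-Lipschitz, and it is onto by invariance of domain. The formula $v(t,H_t(x))\coloneqq F(t,y_t)$ defines an $eK$-Lipschitz vector field with flow $H_t$, so $H_T\in\cD$. If $K\tau=1/e$, apply this to $sF$ and let $s\uparrow1$.
\end{proof}

\subsection{Degenerate Parameterizations}

An affine subspace $x+V\subset\R^m$ is \emph{invariant} if $f(x+V)\subset V$ for all $f\in\cF$. For $V=\{0\}$, this means that $x$ is a common zero. A point is \emph{regular} if it lies in no invariant affine subspace other than $\R^m$, and $\cR$ denotes the set of regular points. An \emph{affine symmetry} is an invertible map $\gamma(y)=Gy+c$ with $f\circ\gamma=Gf$ for all $f\in\cF$.

\begin{definition}[Degenerate Family]\label{def:degenerate}
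The family $\cF$ is degenerate if one of the following holds.
\begin{enumerate}[font=\normalfont,leftmargin=12mm]
\item[(D1)] Every $f\in\cF$ is affine.
\item[(D2)] The family is triangular: some linear subspace $\{0\}\neq V\neq\R^m$ satisfies $Df(y)V\subset V$ for all $f\in\cF$ and $y\in\R^m$.
\item[(D3)] There is no regular point.
\item[(D4)] Some non-zero affine vector field $X(y)=By+c$ satisfies $Df(y)X(y)=Bf(y)$ for all $f\in\cF$ and $y\in\R^m$.
\end{enumerate}
Otherwise it is non-degenerate. It is globally non-degenerate if \textup{(D1)} and \textup{(D2)} fail, $\cR=\R^m$, and the identity is its only affine symmetry.
\end{definition}

In (D4), the flow $\gamma_s$ of $X$ satisfies $\frac{\dd}{\dd s}f\circ\gamma_s=Bf\circ\gamma_s$. Hence $f\circ\gamma_s=e^{sB}f$, and $(\gamma_s)$ is a non-trivial one-parameter group of affine symmetries. In particular, globally non-degenerate families are non-degenerate. Radial fields $f(y)=\phi(y)y$ with $m\geq2$ satisfy (D3), and rotation equivariant fields satisfy (D4).

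\begin{lemma}[Inherited Structure]\label{lem:inherited}
Let $\kappa>0$ and $H\in\cH_\kappa$. Then $H$ maps every invariant affine subspace into itself and commutes with every affine symmetry. Under \textup{(D1)} it is affine, and under \textup{(D2)} it satisfies $H(x+V)\subset H(x)+V$ for all $x$.
\end{lemma}

\begin{proof}
Each property holds for the initial maps $x\mapsto y(t)=x$, $t\leq0$, and passes from one window to the next by integrating \eqref{eq:gated}. For (D2), use that $f(y+v)-f(y)\in V$ for $v\in V$.
\end{proof}

\section{Overview and Results}\label{sec:results}

We state the classification with affine layers in Section \ref{sec:resaffine} and without them in Section \ref{sec:resbasic}. Section~\ref{sec:resfrozen} specializes to one frozen vector field. All proofs are completed in Section \ref{sec:proofs}.

\subsection{Neural DDEs with Affine Layers}\label{sec:resaffine}

\begin{theorem}[Classification of Universal Families]\label{th:classification}
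Let $\cF$ be an admissible family on $\R^m$.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item If $\cF$ is degenerate, there exist $\Psi\in C^\infty(\R^m,\R^m)$ and $\eps>0$ such that $\norm{\Phi-\Psi}_{\infty,\cK}\geq\eps$ for all $\kappa>0$ and $\Phi\in\cN_\kappa(m,m)$, where $\cK$ is the closed Euclidean unit ball.
\item If $\cF$ is non-degenerate and $\kappa>0$, then $\overline{\cN_\kappa(n,q)}$ contains $\tilde\lambda\circ\varphi\circ\lambda$ for all $\varphi\in\cD$ and all affine layers $\lambda,\tilde\lambda$. In particular, $\cN_\kappa(n,q)$ has the universal approximation property if $m\geq n+q$.
\item If $\cF$ is non-degenerate, there exists $\kappa_0<\infty$ such that $\cN_\kappa(n,q)$ has the universal approximation property whenever $\kappa>\kappa_0$ and $m\geq\max\{n,q\}$.
\end{enumerate}
\end{theorem}

For neural ODEs there are many further obstructions, such as a nonlinear first integral, an invariant volume or symplectic form, or a finite-dimensional Lie algebra. By part (b), none of them constrains a non-degenerate family once the delay is positive.

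To locate the transition in part (c), we define the \emph{orientation threshold}
\begin{equation}\label{eq:kappastar}
\kappa_\ast\coloneqq\inf\big\{\kappa>0:\ \det DH(x)<0\text{ for some }H\in\cH_\kappa\text{ and some }x\in\R^m\big\}.
\end{equation}
By Lemma \ref{lem:elementary}, the set in \eqref{eq:kappastar} equals $(\kappa_\ast,\infty)$. A single solution of the linear equation \eqref{eq:variational} is enough to certify that $\kappa>\kappa_\ast$.

\begin{theorem}[Critical Memory Capacity]\label{th:threshold}
Let $\cF$ be admissible and non-degenerate. Then $1/e\leq\kappa_\ast<\infty$, and the following holds.
\begin{enumerate}[label=(\alph*),font=\normalfont]
\item Let $0<\kappa\leq\kappa_\ast$. For all $\Phi\in\cN_\kappa(m,q)$, $\Psi\in C^0(\R^m,\R^q)$, $i\in\{1,\ldots,q\}$ and non-empty bounded open sets $U\subset\R^m$,
\[
\norm{\Phi-\Psi}_{\infty,\overline U}\geq\tfrac12\Big(\min_{\partial U}\Psi_i-\min_{\overline U}\Psi_i\Big).
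\]
In particular, no map with a strict local extremum in one component lies in $\overline{\cN_\kappa(m,q)}$.
\item If $\cR$ is connected and $\kappa>\kappa_\ast$, then $\cN_\kappa(n,q)$ has the universal approximation property whenever $m\geq\max\{n,q\}$.
\end{enumerate}
\end{theorem}

For non-degenerate families with connected $\cR$ and $m=n\geq q$, the obstruction of \cite{KuehnKuntz} is therefore the only one. If one map with a strict local extremum can be approximated, then all continuous maps can be approximated at the same memory capacity.

\subsection{Basic Neural DDEs}\label{sec:resbasic}

Affine layers can move the data away from an invariant subspace and shrink it until a discrete symmetry no longer matters. Without them, these structures become obstructions as well.

\begin{theorem}[Classification for Basic Neural DDEs]\label{th:basic}
For an admissible family $\cF$, the following are equivalent.
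\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $\cF$ is globally non-degenerate.
\item $\cD\subset\overline{\cH_\kappa}$ for some $\kappa>0$.
\item $\cD\subset\overline{\cH_\kappa}$ for every $\kappa>0$.
\item $\cH_\kappa$ has the universal approximation property for some $\kappa>0$.
\end{enumerate}
In this case, $\overline{\cH_\kappa}=\overline{\cD}$ for $0<\kappa\leq1/e$, and for $\kappa>0$ the set $\cH_\kappa$ has the universal approximation property if and only if $\kappa>\kappa_\ast$.
\end{theorem}

\subsection{A Single Frozen Vector Field}\label{sec:resfrozen}

The next result shows that the richness hypothesis of \cite{KuehnKuntz} can be reduced to one scalar parameter function, in every dimension and without trainable affine layers.

\begin{theorem}[Three Phases of the Softplus Ring]\label{th:ring}
Let $m\geq1$ and $\cF=\{f\}$, where
\begin{equation}\label{eq:ring}
f_i(y)=i+\ln(1+e^{y_{i-1}}),\qquad i=1,\ldots,m,\quad y_0\coloneqq y_m.
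\end{equation}
Then $\cH_0$ is the one-parameter flow of $f$, while
\[
\overline{\cH_\kappa}=\overline{\cD}\quad\text{for }0<\kappa\leq 1/e,\qquad\qquad\overline{\cH_\kappa}=C^0(\R^m,\R^m)\quad\text{for }\kappa>1/e.
\]
\end{theorem}

This cannot be improved by enlarging the parameterization. By Lemma \ref{lem:small}, for every $\kappa>0$ the ring has the same closure as the set of all time-$T$ maps of general vector fields $F$ with memory capacity $\kappa$.

\begin{remark}[A Jump to Universality at $\tau=0$]\normalfont
Let $m\geq n+q$, let $\lambda$ pad with zeros, and let $\tilde\lambda$ select the coordinates $n+1,\ldots,n+q$. With these fixed layers, the ring is universal for every $\kappa>0$, since $\cD$ contains the shears \eqref{eq:shear} below. For $\tau=0$, the first output at $x=0$ grows at rate at least one in the flow time. This one number then determines the network and every limit of networks, so the ring is not universal. A direct jump, which \cite{KuehnKuntz} excludes for non-augmented networks, thus occurs for augmented parameterized ones.
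\end{remark}

The ring is not an exceptional example. Since Definition \ref{def:degenerate} is unaffected by multiplying the fields by a positive constant, we omit the normalization of the Lipschitz constant in the following statement.

\begin{theorem}[Generic Frozen Layers]\label{th:generic}
Let $\sigma:\R\to\R$ be real analytic, Lipschitz and not affine, and let $f(y)=c+A_2\,\sigma(A_1y+b)$ with $A_1\in\R^{N\times m}$, $A_2\in\R^{m\times N}$, $b\in\R^N$ and $c\in\R^m$. If $N\geq m$, then $\{f\}$ is non-degenerate for Lebesgue almost every $(A_1,A_2,b,c)$. If $N<m$, it is always degenerate.
\end{theorem}

With trainable affine layers and sufficient memory capacity, exactly $m$ frozen random neurons are therefore needed to approximate all continuous maps of $\R^m$.

\section{Elementary Differentials of Analytic Vector Fields}\label{sec:algebra}

This section contains no delay equations. Section \ref{sec:flat} relates elementary differentials to invariant affine subspaces. Section \ref{sec:jets} shows that they have arbitrary Taylor polynomials for non-degenerate families, and Section \ref{sec:density} shows that they are dense for globally non-degenerate families.

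\subsection{Invariant Affine Subspaces}\label{sec:flat}

In this subsection, $\cF$ is any set of real analytic vector fields on a Euclidean space, not necessarily Lipschitz. We write $D^rf(g_1,\ldots,g_r)$ for the vector field $y\mapsto D^rf(y)(g_1(y),\ldots,g_r(y))$, which equals $f$ if $r=0$.

\begin{definition}[Elementary Differentials, cf.\ \cite{Butcher1972}]
Let $\cP_0\coloneqq\{0\}$ and
\[
\cP_{k+1}\coloneqq\operatorname{span}\big\{D^rf(g_1,\ldots,g_r):\ f\in\cF,\ r\geq0,\ g_1,\ldots,g_r\in\cP_k\big\}.
\]
The union of these increasing spaces is denoted by $\cP$, and $\cP(x)\coloneqq\{g(x):g\in\cP\}$.
\end{definition}

The product rule reads
\begin{equation}\label{eq:product}
D\big[D^rf(g_1,\ldots,g_r)\big]w=D^{r+1}f(g_1,\ldots,g_r,w)+\sum_{j=1}^rD^rf(g_1,\ldots,Dg_j\,w,\ldots,g_r).
\end{equation}
By induction on the level $k$ of $g$, it implies
\begin{equation}\label{eq:prelie}
Dg\,g'\in\cP\qquad\text{for all }g,g'\in\cP.
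\end{equation}
The following lemma is an affine analog of Nagano's theorem on analytic Lie algebras \cite{Nagano1966}.

\begin{lemma}[Smallest Invariant Affine Subspace]\label{lem:flat}
For every $x$, the set $x+\cP(x)$ is the smallest invariant affine subspace containing $x$. Consequently, $\cR=\{x:\cP(x)=\R^m\}$, and $\cR$ is either empty or open and dense.
\end{lemma}

\begin{proof}
Let $f\in\cF$ and $v=g(x)$ with $g\in\cP$. The derivatives of the analytic curve $s\mapsto f(x+sv)$ at $s=0$ are $D^rf(g,\ldots,g)(x)\in\cP(x)$, $r\geq0$. Hence the curve stays in $\cP(x)$, which proves invariance. Conversely, if $x+V$ is invariant, induction on $k$ shows that every $g\in\cP_k$ maps $x+V$ into $V$, so $\cP(x)\subset V$. Finally, $\cR$ is the union of the sets on which the analytic functions $\det(g_1,\ldots,g_m)$, $g_j\in\cP$, do not vanish.
\end{proof}

We shall also apply the lemma to two lifts of $\cF$ to $\R^{2m}$, given by
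\[
f^{\times}(y,y')\coloneqq(f(y),f(y')),\qquad f^{\mathrm{tan}}(y,w)\coloneqq(f(y),Df(y)w).
\]
Their spaces of elementary differentials are $\{g^\times:g\in\cP\}$ and $\{g^{\mathrm{tan}}:g\in\cP\}$. The first statement is immediate. The second holds because \eqref{eq:product} is precisely the identity $[D^rf(g_1,\ldots,g_r)]^{\mathrm{tan}}=D^r(f^{\mathrm{tan}})(g_1^{\mathrm{tan}},\ldots,g_r^{\mathrm{tan}})$.

\subsection{Taylor Polynomials at Regular Points}\label{sec:jets}

From now on, $\cF$ is admissible. Let $\cB$ be the unital real algebra of matrix-valued functions generated by
\[
y\mapsto D^{r+1}f(y)(g_1(y),\ldots,g_r(y),\,\cdot\,),\qquad f\in\cF,\ r\geq0,\ g_j\in\cP.
\]
By the definition of $\cP$, we have $Bg\in\cP$ for all $B\in\cB$ and $g\in\cP$.

\begin{lemma}[Full Matrix Algebra]\label{lem:matrix}
If \textup{(D1)} and \textup{(D2)} fail and $x\in\cR$, then $\cB(x)\coloneqq\{B(x):B\in\cB\}=\R^{m\times m}$.
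\end{lemma}

\begin{proof}
As $\cP(x)=\R^m$, the algebra $\cB(x)$ contains all derivatives of $s\mapsto Df(x+sv)$ at $s=0$, for every $v\in\R^m$. By analyticity it contains every $Df(y)$, so it acts irreducibly on $\R^m$. By Schur's lemma, its commutant is a finite-dimensional real division algebra. If the commutant were larger than $\R$, it would contain a matrix $J$ with $J^2=-\Id$. Every $f\in\cF$ would then be holomorphic for the complex structure $J$, with bounded derivative, and hence affine by Liouville's theorem. So the commutant is $\R$, and the Jacobson density theorem gives the claim.
\end{proof}

Let $\cJ^d$ be the space of polynomial maps $\R^m\to\R^m$ of degree at most $d$. We write $j^d_xg\in\cJ^d$ for the Taylor polynomial of $u\mapsto g(x+u)$ at $u=0$.

\begin{proposition}[Characterization of Non-Degeneracy]\label{prop:jets}
If $\cF$ is non-degenerate, then $j_x^d\cP=\cJ^d$ for all $x\in\cR$ and $d\geq0$. Conversely, if $j^2_x\cP=\cJ^2$ for some $x\in\R^m$, then $\cF$ is non-degenerate.
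\end{proposition}

\begin{proof}
Let $\cF$ be non-degenerate, and translate so that the given regular point is $x=0$. As in the theory of transitive Lie algebras \cite{Guillemin1964}, we pass to leading terms. Let $Q_k$ be the space of homogeneous polynomial maps $P$ of degree $k$ such that $g(y)=P(y)+O(\abs{y}^{k+1})$ for some $g\in\cP$. It suffices to show that each $Q_k$ is full, i.e., contains all homogeneous maps of degree $k$. This holds for $k=0$. By \eqref{eq:prelie},
\begin{equation}\label{eq:graded}
DP\,P'\in Q_{k+l-1}\qquad\text{for }P\in Q_k,\ P'\in Q_l,\ k\geq1,\ l\geq0.
\end{equation}
We proceed in four steps, of which the last proves the converse.
\begin{enumerate}
\item \textbf{The space $Q_1$ is full:} If $g\in\cP$ vanishes at $0$ and $B\in\cB$, then $Bg$ vanishes at $0$ and $D(Bg)(0)=B(0)Dg(0)$. By Lemma \ref{lem:matrix}, $Q_1$ is a left ideal of $\R^{m\times m}$. If it is proper, all its elements annihilate some $v\neq0$. The linear map $g\mapsto Dg(0)v$ on $\cP$ then factors through $g\mapsto g(0)$, so $Dg(0)v=Cg(0)$ for a constant matrix $C$. Thus the values of the fields $g^{\mathrm{tan}}$ at $(0,v)$ form the graph of $C$. By Lemma \ref{lem:flat} for the tangent lift, the affine subspace $\{(y,v+Cy):y\in\R^m\}$ is invariant. This means
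\[
Df(y)(v+Cy)=Cf(y)\qquad\text{for all }f\in\cF,\ y\in\R^m,
\]
which is (D4), a contradiction.

\item \textbf{The space $Q_2$ is non-zero:} Suppose $Q_2=\{0\}$. By \eqref{eq:graded} with $l=0$, the partial derivatives of an element of $Q_k$ lie in $Q_{k-1}$. Hence $Q_k=\{0\}$ for all $k\geq2$. By analyticity, every $g\in\cP$ with $g(y)=O(\abs y^2)$ vanishes identically.

By step 1, there is $g\in\cP$ with $g(y)=y+\rho(y)$ and $\rho(y)=O(\abs y^2)$. The field $Dg\,g-g=D\rho\,g$ lies in $\cP$ and is $O(\abs y^2)$, so it vanishes. If $\rho$ had a non-zero leading term $\rho_k$ of degree $k$, then $D\rho\,g$ would have the leading term $k\rho_k$. Thus $g(y)=y$. For $f\in\cF$, the field $D^2f(y)(y,y)$ now lies in $\cP$ and is $O(\abs y^2)$, so it vanishes too. Therefore $f$ is affine on every line through $0$, that is, $f(y)=f(0)+Df(0)y$. This is (D1), a contradiction.

\item \textbf{All spaces $Q_k$ are full:} By \eqref{eq:graded} and step 1, $Q_2$ is invariant under left multiplication by matrices. Hence it consists of all maps whose components lie in a certain non-zero space $S$ of quadratic forms. Again by \eqref{eq:graded}, $S$ is invariant under $p\mapsto\ell'\,\partial_vp$ for all vectors $v$ and linear forms $\ell'$. Choose $p\in S$ and $v$ with $\ell\coloneqq\partial_vp\neq0$. Then $\ell'\ell\in S$ for all $\ell'$. For $w$ with $\ell(w)=1$ and any linear form $\ell''$, it follows that
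\[
\ell''\ell'=\ell''\,\partial_w(\ell'\ell)-\ell'(w)\,\ell''\ell\in S.
\]
So $Q_2$ is full. If $Q_k$ is full, take $P=\frac12y_j^2\ee_i$ and $P'=\mu\,\ee_j$ in \eqref{eq:graded}, where $\mu$ is a monomial of degree $k$ and $\ee_i$ is the $i$-th unit vector. This gives $y_j\mu\,\ee_i\in Q_{k+1}$, so $Q_{k+1}$ is full.

\item \textbf{The converse:} Each degeneracy passes to $\cP$ by induction on the level and restricts $j_x^2\cP$. Under (D1), all $g\in\cP$ are affine. Under (D2), the maps $D^{r+1}f(y)(v_1,\ldots,v_r,\cdot)$ preserve $V$, so by \eqref{eq:product} every $Dg(x)$ preserves $V$. Under (D3), we have $\cP(x)\neq\R^m$. Under (D4), all $g\in\cP$ satisfy $g\circ\gamma_s=e^{sB}g$ and hence $Dg(x)X(x)=Bg(x)$. If $g(x)$ and $Dg(x)$ were arbitrary, this would force $X(x)=0$ and $B=0$, so $X=0$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Density on Compact Sets}\label{sec:density}

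To pass from one point to compact sets, we find scalar functions in $\cB$. We use the following classical result.

\begin{theorem}[Central Polynomials \cite{Formanek1972,Razmyslov1973}]\label{th:central}
For every $m\geq1$, there is a polynomial $p$ in non-commuting variables, with real coefficients and zero constant term, whose values on $\R^{m\times m}$ are all multiples of $\Id$ and are not all zero.
\end{theorem}

\begin{proposition}[Density of Elementary Differentials]\label{prop:density}
If $\cF$ is globally non-degenerate, then $\cP$ is dense in $C^0(\R^m,\R^m)$.
\end{proposition}

\begin{proof}
Fix $x\neq x'$. The subspace $V_0\coloneqq\{g(x'):g\in\cP,\ g(x)=0\}$ is invariant under $\cB(x')=\R^{m\times m}$, so it is $\{0\}$ or $\R^m$. Suppose $V_0=\{0\}$. Since $\cP(x)=\cP(x')=\R^m$, there is an invertible matrix $G$ with $g(x')=Gg(x)$ for all $g\in\cP$. Lemma \ref{lem:flat} for the lift $f^\times$ gives
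\[
f(x'+Gu)=Gf(x+u)\qquad\text{for all }f\in\cF,\ u\in\R^m.
\]
This is an affine symmetry that maps $x$ to $x'$, which is excluded. Hence $V_0=\R^m$.

The set $I\coloneqq\{B(x'):B\in\cB,\ B(x)=0\}$ is a two-sided ideal of $\R^{m\times m}$. As $V_0=\R^m$, it contains $D^{r+1}f(x')(v,\ldots,v,\cdot)$ for all $f\in\cF$, $r\geq1$ and $v\in\R^m$. These matrices do not all vanish, since (D1) fails. The algebra $\R^{m\times m}$ is simple, so $I=\R^{m\times m}$. We can therefore choose $B_1,B_2,\ldots\in\cB$ that vanish at $x$ and satisfy $p(B_1(x'),B_2(x'),\ldots)\neq0$, with $p$ from Theorem \ref{th:central}. Then $p(B_1,B_2,\ldots)=\phi\,\Id$ for a real function $\phi$ with $\phi(x)=0\neq\phi(x')$.

Thus $\{\phi:\phi\,\Id\in\cB\}$ is a unital algebra of continuous real functions that separates points. Let $\cK$ be compact. By the Stone--Weierstrass theorem, the closure of $\cP$ in $C^0(\cK,\R^m)$ is invariant under multiplication by all continuous real functions. A given continuous vector field agrees at each point of $\cK$ with some element of $\cP$, and is close to it nearby. Gluing these elements with a partition of unity proves the claim.
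\end{proof}

\section{Neural DDEs with Spare Memory}\label{sec:memory}

We now realize elementary differentials by delay equations. Section \ref{sec:schemes} shows that a network can be perturbed in many directions when its memory capacity is increased slightly. Section \ref{sec:flows} applies this to the identity map, and Section \ref{sec:collapse} to a map that is almost constant near a point.

\subsection{Auxiliary Schemes}\label{sec:schemes}

We normalize $K=1$, so that the memory capacity equals the delay. Fix $\kappa'>0$ and $H\in\cH_{\kappa'}$. After extending the gate by zero, we may assume $T=N\kappa'$ with $N\geq1$. Let $u_k$ be the time-$k\kappa'$ map, so that $u_0=\id$ and $u_N=H$. We may also prepend any number $N_0$ of windows with zero gate, in which case $u_0=\cdots=u_{N_0}=\id$.

The idea is to append a short slot to every window. During a slot, the state makes an excursion and returns to where it started. Since the delay equals the window length exactly, the excursion is read only by the next slot, see Figure \ref{fig:slots}.

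\begin{figure}[ht]
\centering
\begin{tikzpicture}[font=\small]
\fill[gray!20] (3,0) rectangle (5.4,3);
\fill[gray!20] (8.4,0) rectangle (10.8,3);
\draw[->] (0,0)--(11.4,0) node[right]{$t$};
\foreach \x in {0,5.4,10.8} \draw (\x,-0.1)--(\x,0.1);
\draw[very thick] (0,0.5) .. controls (1,0.3) and (2,1.3) .. (3,1.1) -- (3.8,1.8) -- (4.6,1.8) -- (5.4,1.1) .. controls (6.4,0.7) and (7.4,2.1) .. (8.4,1.9) -- (9.2,1.9) -- (10,2.4) -- (10.8,2.4);
\draw[->,dashed] (4.2,1.9) to[bend left=20] (9.5,2.25);
\node[below] at (3,1.05) {$u_1$};
\node[below] at (5.4,1.0) {$u_1$};
\node[below] at (4.2,1.65) {$u_1+z$};
\node[below] at (8.4,1.85) {$u_2$};
\node[right] at (10.8,2.4) {$u_2+hf(u_1+z)$};
\node[below] at (1.5,0) {$\kappa'$};
\node[below] at (4.2,0) {$l$};
\node[below] at (6.9,0) {$\kappa'$};
\node[below] at (9.6,0) {$l$};
\end{tikzpicture}
\caption{Two windows with slots of length $l$, shown in gray. The first slot holds the value $u_1+z$ for a time $h$, and the second slot reads it. Outside the slots, the original solution is unchanged.}
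\label{fig:slots}
\end{figure}

\begin{definition}[Auxiliary Scheme]
A scheme of level $k\in\{0,\ldots,N\}$ and length $l\geq0$ consists of parameter functions $(a_j,\omega_j):[0,l]\to[-1,1]\times\Lambda$, $j=1,\ldots,k$, such that the functions
\[
w_0\coloneqq0,\qquad w_j(s,x)\coloneqq\int_0^sa_j(\xi)\,f_{\omega_j(\xi)}\big(u_{j-1}(x)+w_{j-1}(\xi,x)\big)\,\dd\xi
\]
satisfy $w_j(l,\cdot)\equiv0$ for all $j<k$. The smooth map $w_k(l,\cdot):\R^m\to\R^m$ is its output.
\end{definition}

\begin{lemma}[Insertion of a Scheme]\label{lem:insertion}
If $z$ is the output of a scheme of level $N$ and length $l$, then $H+z\in\cH_{\kappa'+l}$.
\end{lemma}

\begin{proof}
Use the delay $\kappa'+l$. On the $k$-th window, run the original parameter function of the $k$-th window for the time $\kappa'$, followed by $(a_k,\omega_k)$ for the time $l$. We claim that on the first part of the window the solution equals the original solution on its $k$-th window, and on the second part it equals $u_k(x)+w_k(\cdot,x)$. For $k=0$, this describes the constant initial data. If it holds for $k-1<N$, then the $k$-th window starts at $u_{k-1}(x)+w_{k-1}(l,x)=u_{k-1}(x)$. Each of its two parts reads exactly the corresponding part of the previous window, so the claim holds for $k$. The final state is $u_N(x)+w_N(l,x)=H(x)+z(x)$.
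\end{proof}

Outputs can be combined by three operations.
\begin{enumerate}[leftmargin=12mm]
\item[(S1)] Multiplying the last gate $a_k$ by $c\in[-1,1]$ multiplies the output by $c$. It changes neither the length nor $w_j$ for $j<k$.
\item[(S2)] Running two schemes of level $k$ one after the other adds their lengths and their outputs. Indeed, the $w_j$ with $j<k$ have returned to zero after the first scheme, and $w_k$ enters none of the integrands.
\item[(S3)] Let $z$ be an output of level $k<N$ and length $l$, and let $f\in\cF$ and $h>0$. Then $hf(u_k+z)$ is an output of level $k+1$ and length $2l+h$. To see this, first run the scheme for $z$ with $a_{k+1}=0$. Then, for the time $h$, set $a_1=\cdots=a_k=0$, and use the field $f$ with $a_{k+1}=1$. During this time $w_k=z$. Finally, run the scheme for $-z$ with $a_{k+1}=0$, which returns $w_k$ to zero.
\end{enumerate}
These are the operations from which the stages of an explicit Runge--Kutta method are built. Let $E_k(\eps)$ be the closure in $C^\infty(\R^m,\R^m)$ of the linear span of all outputs of level $k$ and length at most $\eps$, and let $E_k\coloneqq\bigcap_{\eps>0}E_k(\eps)$.

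\begin{lemma}[Differentials from Short Schemes]\label{lem:short}
Let $k<N$, $f\in\cF$, $r\geq0$ and $g_1,\ldots,g_r\in E_k$. Then the map $x\mapsto D^rf(u_k(x))(g_1(x),\ldots,g_r(x))$ lies in $E_{k+1}$. In particular, if $u_0=\cdots=u_{N_0}=\id$, then $\cP_k\subset E_k$ for all $k\leq N_0$.
\end{lemma}

\begin{proof}
Let $\eps>0$ and $\eps'=\eps/(2r+1)$. Let $z_1,\ldots,z_r$ be outputs of level $k$ and length at most $\eps'$. By (S1)--(S3) with $h=\eps'$,
\[
f\big(u_k+c_1z_1+\cdots+c_rz_r\big)\in E_{k+1}(\eps)\qquad\text{for all }c\in[-1,1]^r.
\]
The difference quotients in $c$ converge in $C^\infty$. Applying $\partial_{c_1}\cdots\partial_{c_r}$ at $c=0$ therefore gives $D^rf(u_k)(z_1,\ldots,z_r)\in E_{k+1}(\eps)$. This expression is multilinear and continuous in the $z_j$, so the inclusion extends to all $z_j\in E_k(\eps')$. As $\eps$ was arbitrary, the first claim follows. The second follows by induction on $k$.
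\end{proof}

The following proposition is the main tool of the paper. It makes no assumption on the trajectory of $x_0$, and the Jacobian of $H$ may be singular.

\begin{proposition}[Perturbation with Spare Memory]\label{prop:perturbation}
Let $\cF$ be non-degenerate, $0<\kappa'<\kappa$, $H\in\cH_{\kappa'}$, $x_0\in\cR$ and $d\geq0$. Then there are smooth maps $z_1,\ldots,z_M$ whose Taylor polynomials $j^d_{x_0}z_i$ form a basis of $\cJ^d$, such that
\[
H+\sum_{i=1}^Mc_iz_i\in\cH_\kappa\qquad\text{for all }c\in[-1,1]^M.
\]
For arbitrary $c\in\R^M$, this map lies in $\cH_{\kappa''}$ for some finite $\kappa''$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:jets}, there is $N_0$ with $j^d_{x_0}\cP_{N_0}=\cJ^d$. Prepend $N_0$ windows with zero gate. We show that $j^d_{x_0}E_k=\cJ^d$ for $N_0\leq k\leq N$. The case $k=N_0$ follows from Lemma \ref{lem:short}.

Assume the claim for some $k<N$. Let $\phi$ be a smooth real function and $v\in\R^m$. Then $E_k$ contains maps with the same Taylor polynomials at $x_0$ as $\phi v$ and as the constant $v$. By Lemma \ref{lem:short}, the linear space $j^d_{x_0}E_{k+1}$ contains the Taylor polynomials of
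\begin{equation}\label{eq:frame}
x\mapsto\phi(x)\,D^rf(u_k(x))(v,\ldots,v),\qquad f\in\cF,\ r\geq1.
\end{equation}
Let $V$ be the span of all vectors $D^rf(u_k(x_0))(v,\ldots,v)$ with $f\in\cF$, $r\geq1$ and $v\in\R^m$. By analyticity, $V$ contains $f(y)-f(u_k(x_0))$ for all $y$, and hence the range of every $Df(y)$. Since (D1) and (D2) fail, $V=\R^m$. Thus $m$ of the maps $x\mapsto D^rf(u_k(x))(v,\ldots,v)$ form a basis of $\R^m$ at every point near $x_0$. Every smooth map is, near $x_0$, a sum of $m$ maps of the form \eqref{eq:frame}. This proves the claim for $k+1$.

Let $M=\dim\cJ^d$ and $\eps=(\kappa-\kappa')/M$. The map $j^d_{x_0}$ is continuous and has finite-dimensional range. Since $E_N\subset E_N(\eps)$, the Taylor polynomials of the outputs of level $N$ and length at most $\eps$ therefore span $\cJ^d$. Choose such outputs $z_1,\ldots,z_M$ that give a basis. By (S1) and (S2), $\sum c_iz_i$ is an output of length at most $\kappa-\kappa'$ if $c\in[-1,1]^M$, and of finite length for every $c\in\R^M$. Lemma \ref{lem:insertion} completes the proof.
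\end{proof}

\subsection{Approximation of Flows}\label{sec:flows}

For a set $\cG$ of maps of $\R^m$, let $\cT(\cG)$ be the linear span of all smooth $z$ such that $\id+cz\in\cG$ for every $c\in[-1,1]$. Then
\begin{equation}\label{eq:tangent}
\cP\subset\overline{\cT(\cH_\kappa)}\qquad\text{for every }\kappa>0.
\end{equation}
Indeed, take $N$ windows with zero gate and $\kappa'=\kappa/2$. Lemma \ref{lem:short} gives $\cP_N\subset E_N(\kappa/2)$, and by (S1) and Lemma \ref{lem:insertion}, every output of level $N$ and length at most $\kappa/2$ lies in $\cT(\cH_\kappa)$.

The next lemma is the usual splitting argument, cf.\ \cite{Duan2023}. We state it for a sequence of sets so that it also applies after rescaling.

\begin{lemma}[From Vector Fields to Flows]\label{lem:flows}
Let $\cG_\nu$, $\nu\in\mathbb N$, be sets of continuous maps of $\R^m$ that contain $\id$ and are closed under composition. Assume that every polynomial vector field is the limit of a sequence $g_\nu\in\overline{\cT(\cG_\nu)}$. Then every $\varphi\in\cD$ is the limit of a sequence $G_\nu\in\cG_\nu$.
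\end{lemma}

\begin{proof}
The set of limits of sequences $G_\nu\in\cG_\nu$ is closed, and it is closed under composition. Freezing time on short intervals approximates each $\varphi\in\cD$ by compositions of autonomous flows. It therefore suffices to treat the time-one map of the flow $\varphi^t$ of an autonomous $L$-Lipschitz field $v$.

Let $\cK$ be compact, let $\cK'$ be the closed $1$-neighborhood of $\bigcup_{t\in[0,1]}\varphi^t(\cK)$, and let $0<2\eta e^L\leq1$. By the Weierstrass theorem and the assumption, for every large $\nu$ there is $g=\sum_{i=1}^rc_iz_i$ with $\norm{g-v}_{\infty,\cK'}<\eta$, where the $z_i$ are as in the definition of $\cT(\cG_\nu)$. For $h=1/R$ with a sufficiently large integer $R$, the map
\[
G\coloneqq(\id+hc_1z_1)\circ\cdots\circ(\id+hc_rz_r)
\]
lies in $\cG_\nu$ and satisfies $\norm{G-\varphi^h}_{\infty,\cK'}\leq2\eta h$. The errors $\eps_j\coloneqq\norm{G^j-\varphi^{jh}}_{\infty,\cK}$ obey $\eps_{j+1}\leq2\eta h+e^{Lh}\eps_j$ as long as $\eps_j\leq1$. By induction, $\eps_j\leq2\eta jh\,e^{Ljh}\leq 1$ for $j\leq R$. Hence $G^R\in\cG_\nu$ is $2\eta e^L$-close to $\varphi^1$ on $\cK$.
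\end{proof}

We also need to steer one point and its Jacobian exactly.

\begin{lemma}[Exact Steering]\label{lem:steering}
Let $\cF$ be non-degenerate, let $\cR$ be connected, and let $\kappa>0$. For all $x,x'\in\cR$ and $A\in\R^{m\times m}$ with $\det A>0$, there is $G\in\cH_\kappa$ with $G(x)=x'$ and $DG(x)=A$.
\end{lemma}

\begin{proof}
Let a map $G$ act on pairs by $(y,C)\mapsto(G(y),DG(y)C)$. This action is compatible with composition. Fix $(y_0,C_0)$ in the connected open set $\cR\times\{\det>0\}$. Take $z_1,\ldots,z_M$ from Proposition \ref{prop:perturbation} for $H=\id\in\cH_{\kappa/2}$, the point $y_0$, and $d=1$. The linear map
\[
c\mapsto\sum_{i=1}^Mc_i\big(z_i(y),Dz_i(y)C\big)
\]
is invertible at $(y,C)=(y_0,C_0)$, and its inverse is bounded nearby. So $(y_0,C_0)$ has a neighborhood in which every pair is sent to every other pair by some $\id+\sum c_iz_i$ with $c\in[-1,1]^M$. Cover a path from $(x,\Id)$ to $(x',A)$ by finitely many such neighborhoods and compose.
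\end{proof}

\subsection{Collapse to a Point}\label{sec:collapse}

The perturbations of Proposition \ref{prop:perturbation} are small. They nevertheless determine the output if the unperturbed network is constant to high order.

\begin{proposition}[Universality from a Nilpotent Fixed Point]\label{prop:collapse}
Let $\cF$ be non-degenerate and $0<\kappa'<\kappa$. Assume that some $H_0\in\cH_{\kappa'}$ has a fixed point $x_0\in\cR$ at which $DH_0(x_0)$ is nilpotent. Then for every polynomial map $\Psi:\R^m\to\R^m$, there are $d\geq1$ and maps $H_\delta\in\cH_\kappa$ such that
\begin{equation}\label{eq:zoom}
\delta^{-d}\big(H_\delta(x_0+\delta x)-x_0\big)\to\Psi(x)\qquad\text{as }\delta\downarrow0,
\end{equation}
uniformly on compact sets. Consequently, $\cN_\kappa(n,q)$ has the universal approximation property whenever $m\geq\max\{n,q\}$.
\end{proposition}

\begin{proof}
Choose an integer $d\geq 1$ with $d>\deg\Psi$. The iterate $H_0^m$ satisfies $H_0^m(x_0+u)=x_0+O(\abs u^2)$. Since $2^d\geq d+1$, the iterate $H\coloneqq H_0^{md}\in\cH_{\kappa'}$ satisfies $H(x_0+u)=x_0+O(\abs u^{d+1})$. Take $z_1,\ldots,z_M$ from Proposition \ref{prop:perturbation} for $H$, $x_0$ and $d$.

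The coefficients of the polynomial $u\mapsto\delta^d\Psi(u/\delta)$ are $O(\delta)$. It therefore equals $\sum c_i(\delta)j^d_{x_0}z_i$ with $c(\delta)=O(\delta)$. For small $\delta$, the map $H_\delta\coloneqq H+\sum c_i(\delta)z_i$ lies in $\cH_\kappa$, and
\[
H_\delta(x_0+u)=x_0+\delta^d\Psi(u/\delta)+O(\abs u^{d+1})
\]
with a constant independent of $\delta$. Setting $u=\delta x$ gives \eqref{eq:zoom}. The left side of \eqref{eq:zoom} lies in $\cN_\kappa(m,m)$, so this set is dense by the Weierstrass theorem. For $n,q\leq m$, pad the input with zeros and project the output.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

We prove the results with affine layers in Section \ref{sec:proofaffine}, those without in Section \ref{sec:proofbasic}, and those on frozen vector fields in Section \ref{sec:prooffrozen}.

\subsection{Classification and Critical Memory Capacity}\label{sec:proofaffine}

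\begin{proof}[Proof of Theorem \ref{th:classification}]
Steps 1 and 2 prove (a). In each, we specify $\Psi$ and suppose that maps $\Phi_\nu=\tilde\lambda_\nu\circ H_\nu\circ\lambda_\nu\in\cN_{\kappa_\nu}(m,m)$ converge to $\Psi$ uniformly on $\cK$. After a small perturbation, we may assume that all affine layers are invertible.
\begin{enumerate}
\item \textbf{The cases (D1), (D2) and (D3):} Let $\Psi(x)=(\norm x_2^2,\norm x_2^4,\ldots,\norm x_2^{2m})$. Under (D1), every $\Phi_\nu$ is affine and $\Psi$ is not, a contradiction. So assume that (D1) fails.

We claim that $H_\nu$ maps some line through $\lambda_\nu(0)$ into an affine hyperplane. Under (D2), this follows from Lemma \ref{lem:inherited}. Under (D3), choose $f\in\cF$ with $f\not\equiv0$, and perturb the bias so that $f(\lambda_\nu(0))\neq0$. A proper invariant affine subspace through $\lambda_\nu(0)$ then has dimension at least one, and $H_\nu$ maps it into itself.

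Hence there are unit vectors $v_\nu,\xi_\nu$ with $\langle\xi_\nu,\Phi_\nu(sv_\nu)-\Phi_\nu(0)\rangle=0$ for $\abs s\leq1$. Along a subsequence, they converge to unit vectors $v,\xi$. In the limit, $\sum_{j=1}^m\xi_js^{2j}=0$ for $\abs s\leq1$, which is impossible.

\item \textbf{The case (D4):} Choose $m+2$ disjoint closed balls in the interior of $\cK$. Let $\Psi$ be smooth, equal to the identity on the first ball, and constant on each of the others, with $m+1$ affinely independent values. By Lemma \ref{lem:inherited}, $H_\nu\circ\gamma_s=\gamma_s\circ H_\nu$, so $DH_\nu\,X=X\circ H_\nu$. Transforming $X$ by the two affine layers gives non-zero affine fields $X_\nu,\tilde X_\nu$ with
\[
D\Phi_\nu\,X_\nu=\tilde X_\nu\circ\Phi_\nu.
\]
Normalize the pair $(X_\nu,\tilde X_\nu)$ to have norm one, and pass to a subsequence with limit $(X_\infty,\tilde X_\infty)\neq0$. As $D\Phi_\nu\to D\Psi$ in the sense of distributions, $D\Psi\,X_\infty=\tilde X_\infty\circ\Psi$ in the interior of $\cK$. The balls on which $\Psi$ is constant give $\tilde X_\infty=0$. The first ball then gives $X_\infty=0$, a contradiction.

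\item \textbf{Proof of (b):} Fix $x_0\in\cR$, and let $\lambda_\nu(x)=x_0+x/\nu$ and $\cG_\nu=\{\lambda_\nu^{-1}\circ H\circ\lambda_\nu:H\in\cH_\kappa\}$. By \eqref{eq:tangent}, the linear space $\overline{\cT(\cG_\nu)}$ contains $g\circ\lambda_\nu$ for every $g\in\cP$. If $P$ is a homogeneous polynomial map of degree $k$, Proposition \ref{prop:jets} gives $g\in\cP$ with $j^k_{x_0}g=P$, and then $\nu^kg\circ\lambda_\nu\to P$. By Lemma \ref{lem:flows}, every $\varphi\in\cD$ is a limit of maps in $\cG_\nu\subset\cN_\kappa(m,m)$. This proves the first claim. For $m\geq n+q$ and Lipschitz $\Psi:\R^n\to\R^q$, the shear
\begin{equation}\label{eq:shear}
(x,y',y'')\mapsto(x,y'+\Psi(x),y''),\qquad (x,y',y'')\in\R^n\times\R^q\times\R^{m-n-q},
\end{equation}
lies in $\cD$. It represents $\Psi$ after padding with zeros and projecting, as in \cite{KuehnKuntz}. Lipschitz maps are dense, so the second claim follows.

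\item \textbf{Proof of (c):} Fix $x_0\in\cR$. By the last statement of Proposition \ref{prop:perturbation} with $H=\id$ and $d=1$, every prescribed value and Jacobian at $x_0$ is attained at some finite memory capacity. In particular, there are $\kappa_0<\infty$ and $H_0\in\cH_{\kappa_0}$ with $H_0(x_0)=x_0$ and $DH_0(x_0)=0$. Now apply Proposition \ref{prop:collapse}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:threshold}]
We subdivide the proof into three steps.
\begin{enumerate}
\item \textbf{Bounds on $\kappa_\ast$:} Let $0<\kappa<1/e$ and $H\in\cH_\kappa$. By Lemma \ref{lem:small}, $\det DH^{[s]}(x)\neq0$ for all $s\in[0,1]$, so $\det DH(x)>0$. Hence $\kappa_\ast\geq1/e$. By step 4 of the previous proof, a Jacobian with negative determinant is attained at some finite memory capacity, so $\kappa_\ast<\infty$.

\item \textbf{A minimum principle below the threshold:} Let $0<\kappa<\kappa_\ast$ and $H\in\cH_\kappa$. Then $\det DH\geq0$ everywhere. Moreover, $\det DH>0$ on $\cR$. Indeed, every singular matrix is a limit of matrices with negative determinant. So a singular Jacobian at a regular point would, by Proposition \ref{prop:perturbation}, give a negative determinant at a memory capacity below $\kappa_\ast$.

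We claim that
\begin{equation}\label{eq:minimum}
\min_{\overline U}\ell\circ H=\min_{\partial U}\ell\circ H
\end{equation}
for every affine function $\ell:\R^m\to\R$ and every non-empty bounded open set $U$. Suppose not. Then $S\coloneqq\{y:\ell(y)<\min_{\partial U}\ell\circ H\}$ is an open half-space, and the open set $U\cap H^{-1}(S)$ is non-empty. The half-space is connected, unbounded and disjoint from $H(\partial U)$, so the Brouwer degree $\deg(H,U,y)$ vanishes for all $y\in S$. On the other hand, $U\cap H^{-1}(S)$ meets the dense set $\cR$, so its image has interior points. By Sard's theorem, the image contains a regular value of $H$. The degree at this value is positive, a contradiction.

The identity \eqref{eq:minimum} shows that every component of $\tilde\lambda\circ H\circ\lambda$ attains its minimum over $\overline U$ on $\partial U$ if $\lambda$ is invertible. This property is preserved under limits. It therefore holds for all $\lambda$ and, by letting $s\uparrow1$ in $H^{[s]}$, also for $\kappa=\kappa_\ast$. With $\eta=\norm{\Phi-\Psi}_{\infty,\overline U}$, we obtain
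\[
\min_{\partial U}\Psi_i-\eta\leq\min_{\partial U}\Phi_i=\min_{\overline U}\Phi_i\leq\min_{\overline U}\Psi_i+\eta.
\]
This proves (a), where maxima are treated by changing the sign of the output.

\item \textbf{A nilpotent fixed point above the threshold:} Let $\kappa_\ast<\kappa_1<\kappa_2<\kappa$. As $\cR$ is dense, there are $H\in\cH_{\kappa_1}$ and $x_0\in\cR$ with $\det DH(x_0)<0$. For some $s\in(0,1)$, the matrix $C\coloneqq DH^{[s]}(x_0)$ is singular. By Proposition \ref{prop:perturbation} with $d=1$, we can move the value at $x_0$ slightly while keeping the Jacobian. This gives $H_1\in\cH_{\kappa_2}$ with $H_1(x_0)\in\cR$ and $DH_1(x_0)=C$.

Let $v_1,\ldots,v_m$ be a basis of $\R^m$ whose first $r\geq1$ vectors span $\ker C$. The vectors $Cv_j$ with $j>r$ are linearly independent. Hence there is an invertible matrix $A$ with $ACv_j=v_{j-1}$ for $j>r$. Its values on a complement of the range of $C$ can be chosen so that $\det A>0$. The matrix $AC$ is nilpotent. By Lemma \ref{lem:steering}, some $G\in\cH_{\kappa_2}$ maps $H_1(x_0)$ to $x_0$ with Jacobian $A$. Thus $H_0\coloneqq G\circ H_1\in\cH_{\kappa_2}$ satisfies the assumption of Proposition \ref{prop:collapse}, which proves~(b).\qedhere
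\end{enumerate}
\end{proof}

\subsection{Removal of the Affine Layers}\label{sec:proofbasic}

\begin{proof}[Proof of Theorem \ref{th:basic}]
Assume (i), and let $\kappa>0$. By Proposition \ref{prop:density} and \eqref{eq:tangent}, Lemma \ref{lem:flows} applies to the constant sequence $\cG_\nu=\cH_\kappa$. This gives (iii). Together with Lemma \ref{lem:small}, it gives $\overline{\cH_\kappa}=\overline\cD$ for $\kappa\leq1/e$.

Let $\kappa>\kappa_\ast$. Since $\cR=\R^m$ is connected, step 3 of the previous proof shows that \eqref{eq:zoom} holds. Its left side is a composition of $H_\delta$ with translations and dilations. These lie in $\cD\subset\overline{\cH_\kappa}$, and $\overline{\cH_\kappa}$ is closed under composition. So $\overline{\cH_\kappa}$ contains all polynomial maps, and $\cH_\kappa$ is universal. As $\kappa_\ast<\infty$, this proves (iv). For $0<\kappa\leq\kappa_\ast$, universality fails by Theorem \ref{th:threshold}(a).

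Both (iii) and (iv) imply (ii). It remains to show that (ii) fails if (i) fails. The properties in Lemma \ref{lem:inherited} pass to $\overline{\cH_\kappa}$. For every point $x$, every bounded neighborhood $U$ of $x$ and every sufficiently small $u\neq0$, the set $\cD$ contains a map that sends $x$ to $x+u$ and is the identity outside $U$. Such a map is not affine, which settles (D1). Under (D2), it violates $H(x+V)\subset H(x)+V$ if $u\notin V$. It does not preserve a proper invariant affine subspace $x+V$ if $u\notin V$. Finally, it does not commute with an affine symmetry $\gamma\neq\id$ if $x$ and $U$ are chosen with $\gamma(x)\notin U$. In each case, $\cD\not\subset\overline{\cH_\kappa}$.
\end{proof}

\subsection{Rings of Neurons}\label{sec:prooffrozen}

Let $\Pi$ be the cyclic shift $\Pi\ee_j=\ee_{j+1}$, with indices modulo $m$, and let $\mathbf 1=(1,\ldots,1)$.

\begin{lemma}[Rings with a General Activation]\label{lem:rings}
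Let $\sigma:\R\to\R$ be real analytic, Lipschitz and not affine, and let $f(y)=c+\Pi\sigma(y)$ with $c\in\R^m$. Then \textup{(D1)}, \textup{(D2)} and \textup{(D4)} fail for $\{f\}$.
\end{lemma}

\begin{proof}
Clearly $f$ is not affine. We have $Df(y)=\sum_j\sigma'(y_j)\ee_{j+1}\ee_j^\top$. As $\sigma'$ is not constant, the span of the Jacobians contains all $\ee_{j+1}\ee_j^\top$. These matrices generate $\R^{m\times m}$, so (D2) fails.

Let $X(y)=By+c'$ satisfy $Df\,X=Bf$. In component $j+1$, this says that $\sigma'(y_j)X_j(y)$ is a constant plus a linear combination of $\sigma(y_1),\ldots,\sigma(y_m)$. Applying $\partial_j\partial_k$ with $k\neq j$ gives $B_{jk}=0$. So $X_j(y)=\beta_1y_j+\beta_0$, and applying $\partial_j$ gives
\[
(\beta_1s+\beta_0)\,\sigma''(s)=\alpha\,\sigma'(s)\qquad\text{for all }s\in\R
\]
with a constant $\alpha$. If $\beta_1=0\neq\beta_0$, then $\sigma'$ is a multiple of an exponential. If $\beta_1\neq0$, comparing Taylor coefficients at $s_0=-\beta_0/\beta_1$ shows that $\sigma'$ is a multiple of a non-negative integer power of $s-s_0$. In both cases the bounded function $\sigma'$ would be constant. Hence $X_j=0$ for all $j$.
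\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ring}]
For $\tau=0$, the time-$T$ map is the flow of $f$ at time $\int_0^Ta(t)\,\dd t$. By Theorem \ref{th:basic}, it remains to prove that $\{f\}$ is globally non-degenerate and that $\kappa_\ast\leq1/e$. Write $f(y)=b+\Pi\sigma(y)$ with $b=(1,\ldots,m)$ and $\sigma(s)=\ln(1+e^s)$. This map is real analytic and $1$-Lipschitz, and (D1) and (D2) fail by Lemma \ref{lem:rings}.
\begin{enumerate}
\item \textbf{Every point is regular:} Let $L=x+V$ be a proper invariant affine subspace, and let $\xi\neq0$ be orthogonal to $V$. For $y\in L$, the vector $v=f(y)\in V$ has positive entries. Differentiating $\langle\xi,f(y+sv)\rangle=0$ gives
\[
\sum_{i=1}^m\xi_{i+1}v_i\,\sigma'(y_i+sv_i)=0.
\]
The logistic function $\sigma'$ is meromorphic, with poles exactly at the odd multiples of $\pi\mathrm i$, so the identity extends to complex $s$. Among the indices with $\xi_{i+1}\neq0$, choose $i$ with the largest $v_i$. The pole of the $i$-th term at $s=(\pi\mathrm i-y_i)/v_i$ must also be a pole of another term $j$ with $\xi_{j+1}\neq0$. There, the imaginary part of $y_j+sv_j$ is $\pi v_j/v_i\in(0,\pi]$. This forces $v_j=v_i$ and then $y_j=y_i$. For $m=1$, we already have a contradiction.

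So $L$ is covered by the finitely many hyperplanes $\{y_i=y_j\}$, $i\neq j$, and hence lies in one of them. By invariance, $f_i=f_j$ on $L$. But $f(y+sv)\to b$ as $s\to-\infty$, and $b_i\neq b_j$, a contradiction.

\item \textbf{There is no affine symmetry:} Let $f(Gy+c)=Gf(y)$ with $G$ invertible. Then $G$ maps the range $b+(0,\infty)^m$ of $f$ onto itself. It therefore fixes the vertex $b$ and permutes the edges, so $(Gy)_i=\alpha_iy_{\rho(i)}$ for a permutation $\rho$ and numbers $\alpha_i>0$. Component $i+1$ of the symmetry relation becomes $\sigma(\alpha_iy_{\rho(i)}+c_i)=\alpha_{i+1}\sigma(y_{\rho(i+1)-1})$. Both sides must depend on the same variable, so $\sigma(\alpha_is+c_i)=\alpha_{i+1}\sigma(s)$. Since $\sigma(s)\sim e^s$ as $s\to-\infty$, we get $\alpha_i=1$ and $e^{c_i}=\alpha_{i+1}$ for all $i$. Hence $c=0$, and $G$ is a permutation matrix that fixes $b$. Thus $G=\Id$.

\item \textbf{Orientation is reversed above $1/e$:} Let $\kappa>1/e$, $\tau=1$ and $a\equiv-\kappa$. For an $m$-th root of unity $\zeta$, let $U_\zeta$ solve
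\[
U_\zeta'(t)=-\kappa\zeta\,U_\zeta(t-1),\qquad U_\zeta=1\text{ on }[-1,0].
\]
It is classical that for $\kappa>1/e$, every real solution of $U'(t)=-\kappa U(t-1)$ has arbitrarily large zeros \cite[Chapter 2]{Gyori1991}. Let $t_0$ be the first zero of $U_1$. Then $U_1$ is strictly decreasing on $[0,t_0+1]$, so it is negative on $(t_0,t_0+1)$. On $[k-1,k]$, each $U_\zeta$ is a polynomial of degree exactly $k$. We can therefore choose $T\in(t_0,t_0+1)$ with $U_\zeta(T)\neq0$ for all $\zeta$. Non-real roots come in pairs with $U_{\bar\zeta}=\overline{U_\zeta}$, and $U_{-1}>0$ if $m$ is even. Hence $\prod_\zeta U_\zeta(T)<0$.

Let $y^R$ be the solution of \eqref{eq:gated} with $x=R\mathbf 1$. As $R\to\infty$, the $1$-Lipschitz maps $y\mapsto f(Ry)/R$ converge uniformly to $y\mapsto\Pi\max\{y,0\}$. Since $U_1>0$ on $[-1,T-1]$, the function $U_1\mathbf 1$ solves the limit equation on $[0,T]$. By the method of steps, $y^R/R\to U_1\mathbf 1$ uniformly on $[-1,T]$. All coordinates of $y^R(t-1)$ thus tend to $+\infty$, and $Df(y^R(t-1))\to\Pi$, uniformly for $t\in[0,T]$. By \eqref{eq:variational}, $DH(R\mathbf 1)\to Y(T)$, where $Y'(t)=-\kappa\Pi Y(t-1)$ and $Y=\Id$ on $[-1,0]$. Diagonalizing $\Pi$ gives $\det Y(T)=\prod_\zeta U_\zeta(T)<0$. So $\det DH(R\mathbf 1)<0$ for large $R$, and $\kappa_\ast\leq\kappa$.\qedhere
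\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:generic}]
If $N<m$, the range of $A_2$ is a proper subspace that contains the range of every Jacobian. Hence (D1) or (D2) holds.

Let $N\geq m$. Choose $s$ with $\sigma'(s)\neq0$, and let $x=s\mathbf 1$ and $c=\ee_1-\sigma(s)\mathbf 1$. The ring $f(y)=c+\Pi\sigma(y)$ is one of the networks considered. It satisfies $f(x)=\ee_1$ and $Df(x)=\sigma'(s)\Pi$. The values of the elementary differentials $(Df)^kf$ at $x$ therefore span $\R^m$, so $x$ is regular. By Lemma \ref{lem:rings}, the ring is non-degenerate.

By Proposition \ref{prop:jets}, there are finitely many iterated expressions $D^rf(\ldots)$ whose Taylor polynomials at $x$ form a basis of $\cJ^2$. Form the same expressions for arbitrary $(A_1,A_2,b,c)$. The determinant of their Taylor coefficients at $x$ is a real analytic function of the weights, and it is not identically zero. It is thus non-zero almost everywhere. Wherever it is non-zero, $\{f\}$ is non-degenerate by the converse in Proposition \ref{prop:jets}.
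\end{proof}

\section{Conclusion and Outlook}

We determined which families of real analytic Lipschitz vector fields make gated neural DDEs of arbitrary depth universal when input, state and output have the same dimension. The only obstructions are the four affine structures of Definition \ref{def:degenerate}. The richness hypothesis of \cite{KuehnKuntz} can thus be replaced by a condition that is also necessary, and that a single frozen layer of $m$ neurons satisfies generically. For the softplus ring, one scalar gate gives the same closure as all general vector fields at every positive memory capacity.

The positive results carry over to networks with long shortcuts. The Euler discretization of \eqref{eq:single} with $R$ steps per delay is
\[
h_{l+1}=h_l+\frac{\kappa}{R}\,a_l\,f(h_{l-R}),\qquad\abs{a_l}\leq1,\qquad h_l=x\text{ for }l\leq0.
\]
On each window it is a Riemann sum for the method of steps, so it converges uniformly on compact sets as $R\to\infty$. For the ring and any fixed $\kappa>1/e$, these networks are therefore universal when the shortcut length and the depth are unrestricted.

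Several questions remain. Our constructions nest finite differences, and we have no useful bound on the depth they need. If $\cR$ is disconnected, we only know that the critical memory capacity is finite and at least $\kappa_\ast$. For $1/e<\kappa\leq\kappa_\ast$, we have not decided whether $\overline{\cH_\kappa}$ can be larger than $\overline\cD$. Finally, the classification uses analyticity and the fact that the vector field reads only the delayed state. The positive results apply to every parameterization that contains a subfamily as in our theorems, but a classification for ReLU fields, or for fields that also depend on $y(t)$, is open.

\section*{Nomenclature}
\addcontentsline{toc}{section}{Nomenclature}

\begin{tabular}{@{}p{2.2cm}p{11.5cm}@{}}
$\kappa$, $\kappa_\ast$ & memory capacity $K\tau$ and orientation threshold \eqref{eq:kappastar}\\
$\cF$, $\cR$ & family of vector fields and its set of regular points\\
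$\cH_\kappa$ & time-$T$ maps of gated neural DDEs, for all $T$\\
$\cN_\kappa(n,q)$ & gated neural DDEs with affine input and output layers\\
$\cD$ & time-$T$ maps of general neural ODEs on $\R^m$\\
$\cP$, $\cB$ & span of the elementary differentials and the matrix algebra acting on it\\
$\cJ^d$, $j_x^d$ & polynomial maps of degree at most $d$, and Taylor polynomial at $x$\\
$E_k$ & maps generated by arbitrarily short schemes of level $k$
\end{tabular}

\end{document}
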